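# Where Score-Based ADMM Stops Being Tame: The Critical Penalty of AC-DC and Universal Dynamics Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

With a log-concave prior, Tweedie's denoiser is a convex proximal map, and plug-and-play ADMM converges for every penalty. The AC-DC denoiser of Shrestha and Fu inserts Langevin corrections before this step, and may replace the step by an ODE solver. We ask whether these refinements preserve the guarantee. They do not, and we determine the exact cost. For least-squares losses and strongly log-concave, $M$-smooth priors, a scalar recursion in the denoiser's parameters gives a critical penalty $\rho_\star<\|A\|^2/2$. For $\rho\ge\rho_\star$, ADMM contracts at a rate independent of the dimension, the penalty and the measurement operator $A$. For $\rho<\rho_\star$, this fails for every $A$ with a nontrivial kernel and rank at least two. In inpainting, the missing pixels can then be made to follow *any* prescribed smooth vector field, although the posterior is strongly log-concave and every score is exact. This behavior survives the injected noise, and it occurs for measurements drawn from the model itself.

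## 1 Introduction

Plug-and-play (PnP) methods solve inverse problems by substituting a denoiser for the proximal step of a splitting algorithm. Diffusion models supply such denoisers through their scores. However, ADMM iterates need not resemble the noisy data on which a score is trained. Shrestha and Fu (2026) therefore proposed a denoiser with three stages: Gaussian noise injection (AC), conditional Langevin steps (DC), and either Tweedie or ODE denoising.

**Challenges.** Their constant-penalty guarantee needs a strongly convex loss and small noise levels. It excludes inpainting, super-resolution and compressed sensing. One might expect a log-concave prior to remove every difficulty, since ADMM with Tweedie's denoiser is then a convex optimization method. But AC-DC chains several score evaluations, and such a chain need not be a proximal map. Counterexamples for abstract operators do not decide the matter, because all the evaluations must come from a single density. This leaves a basic question:

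> *If the prior is log-concave and its scores are exact, for which penalties does ADMM with AC-DC converge, and what can it do otherwise?*

**Contributions.** We answer both parts for linear inverse problems.

▶ *The critical penalty.* We compute a threshold $\rho_\star$ at and above which ADMM contracts, without strong convexity of the loss or small noise levels (Theorem 1). The threshold is exact for each $A$ with a nontrivial kernel and rank at least two (Corollary 1). One DC step can already make it positive.

▶ *Universal dynamics below it.* Below the threshold, the unobserved components can follow arbitrary smooth vector fields, including fields with attracting cycles (Theorem 2). In high dimension, this also happens with typical measurements and a nearly Gaussian prior (Theorem 3).

**Notation.** Norms are Euclidean or spectral. The eigenvalues of $A^\top A$ are $\beta_1\ge\dots\ge\beta_d\ge0$. Further notation is in Appendix A.

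## 2 Background

**ADMM-PnP.** Let $\ell(x)=\frac12\|y-Ax\|^2$ on $\mathbb R^d$, with the measurement noise level absorbed into $A$ and $y$. For a penalty $\rho>0$ and a denoiser $D$, the updates are

$$
x^{(k+1)}=\mathrm{Prox}_{\ell/\rho}(z^{(k)}-u^{(k)}),\quad z^{(k+1)}=D(w^{(k)}),\quad u^{(k+1)}=w^{(k)}-z^{(k+1)},
$$

where $w^{(k)}=x^{(k+1)}+u^{(k)}$. Put $\Gamma=\rho(\rho I+A^\top A)^{-1}$. Eliminating $x,z,u$ gives $w^{(k+1)}=T(w^{(k)})$, with

$$
T(w)=\Gamma w+(I-2\Gamma)\big(w-D(w)\big)+\Gamma A^\top y/\rho. \tag{1}
$$

We regard $w^{(0)}$ as the initialization. For $k\ge1$, the vectors $w^{(k)}$ and $z^{(k)}$ have the same component in $\ker A$.

**The AC-DC Denoiser.** Write the prior as $e^{-V}$, up to normalization, and let $V_t=-\log(e^{-V}*\mathcal N(0,tI))$. The exact score at variance $t$ is $-\nabla V_t$. Fix a noise level $\sigma$, a DC width $\sigma_s$, a DC step size $\eta$, and a grid $\sigma=\sigma_0>\dots>\sigma_{J'}=0$. With $J\ge0$ DC steps and $N=J+J'$, the denoiser is

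$$
w_0=w+\zeta_0,\qquad w_{j+1}=\alpha_jw_0+(1-\alpha_j)w_j-\eta_j\nabla V_{t_j}(w_j)+\zeta_{j+1},\qquad D(w)=w_N, \tag{2}
$$

where

$$
(\alpha_j,\eta_j,t_j)=\begin{cases}(\eta/\sigma_s^2,\ \eta,\ \sigma^2),& j<J,\\ (0,\ \sigma_i(\sigma_i-\sigma_{i+1}),\ \sigma_i^2),& j=J+i.\end{cases}
$$

The choice $J'=1$ is Tweedie denoising, and $J'>1$ is ODE denoising by Euler's method. We call $w_0,\dots,w_{N-1}$ the *queries*.

In the algorithm, $\zeta_0\sim\mathcal N(0,\sigma^2I)$ and $\zeta_1,\dots,\zeta_J\sim\mathcal N(0,2\eta I)$ are drawn independently at each iteration, and the other $\zeta_j$ vanish. Theorems 1 and 2 allow arbitrary vectors $\zeta_j$, so they also cover bounded score errors. The parameters stay fixed across iterations, as in the final phase of the schedule of Shrestha and Fu.

## 3 The Critical Penalty

Fix $M>0$ and write $M_j=M/(1+Mt_j)$.

**Assumption 1 (Log-concave prior).** For some $m>0$, the potential $V$ belongs to the class $\mathcal V(m,M)$ of $C^2$ functions with $mI\preceq\nabla^2V\preceq MI$.

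**Assumption 2 (No overshoot in DC).** The step size satisfies $\eta\big(\sigma_s^{-2}+M/(1+M\sigma^2)\big)\le1$.

Assumption 2 is in force throughout. It gives $\alpha_j<1$ and $a_j:=\eta_jM_j/(1-\alpha_j)\in(0,1]$ for every $j$.

**Definition 1 (Critical penalty).** Set $\theta_0=0$ and

$$
b_j=\frac{\theta_j}{1-\theta_j}+\frac{a_j}{2-a_j},\qquad \theta_{j+1}=(1-\alpha_j)\frac{b_j}{1+b_j}. \tag{3}
$$

With $\theta=\theta_N\in(0,1)$, define

$$
\tau_\star=\max\Big\{0,\ 1-\frac1{2\theta}\Big\}<\frac12,\qquad \rho_\star=\tau_\star\|A\|^2 .
$$

Recursion (3) applies the standard rules for composing and mixing averaged operators (Ogura and Yamada, 2002; Combettes and Yamada, 2015). The theorems below show that the resulting number marks an exact transition for ADMM.

## 4 Convergence Analysis

### 4.1 Convergence at and above the Critical Penalty

**Theorem 1.** *Let $V\in\mathcal V(m,M)$, $\rho>0$ and $\rho\ge\rho_\star$. The noise-free map $T$ has a unique fixed point $w^*$. If all noise vectors in the first $k$ iterations have norm at most $Z$, then*

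$$
\|w^{(k)}-w^*\|\le\sqrt5\,\Big(q^k\|w^{(0)}-w^*\|+\frac{(N+1)Z}{1-q}\Big). \tag{4}
$$

*The rate $q<1$ depends only on $m$, $M$ and the denoiser's parameters.*

Appendix B contains the proof. In particular, $\rho\ge\|A\|^2/2$ suffices for every $M$, every noise level and any number of DC or ODE steps.

### 4.2 Universal Dynamics below the Critical Penalty

**Theorem 2.** *Suppose that $\dim\ker A\ge n$, $\operatorname{rank}A\ge n+1$ and $0<\rho<\tau_\star\beta_n$. Let $\Pi$ be the orthogonal projection onto an $n$-dimensional subspace of $\ker A$, identified with $\mathbb R^n$. Let $F$ be a smooth vector field on $\mathbb R^n$, and let $r,\varepsilon>0$.*

*There are $m,\varepsilon',R_0>0$ and $h\in(0,\varepsilon)$ such that, for every $R\ge R_0$, there exist $V\in\mathcal V(m,M)$, a measurement $y$ and an open set $\Omega\subset\mathbb R^d$ with the following properties.*

*(a) The projection $\Pi\Omega$ is the open ball of radius $Rr$.*

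*(b) If $w^{(0)}\in\Omega$ and all noise vectors have norm at most $\varepsilon'R$, then $v^{(k)}=\Pi w^{(k)}/R$ satisfies*

$$
\big\|v^{(k+1)}-v^{(k)}-hF(v^{(k)})\big\|\le\varepsilon h \tag{5}
$$

*for every $k$ before $v^{(k)}$ first leaves the open ball of radius $r$.*

The proof is in Appendix C. Its mechanism is as follows. The dual variable holds the denoiser's input away from its output in the observed directions. Successive score steps turn part of this displacement into $\ker A$. Below the threshold, this gain exceeds the damping that convexity forces, and the surplus can be shaped into any vector field.

For inpainting, all nonzero $\beta_i$ coincide, so the condition on the penalty is just $\rho<\rho_\star$. Gaussian noise violates the bound in (b) with probability at most $e^{-cR^2}$ per iteration, for some $c>0$ and all large $R$. The amplitude $R$ can grow while $d,m,M$ and the denoiser stay fixed.

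**Corollary 1.** *Consider the noise-free iteration with $\rho>0$.*

*(a) Let $\ker A\ne\{0\}$ and $\operatorname{rank}A\ge2$. ADMM converges to a limit independent of its initialization, for all $y$ and all priors satisfying Assumption 1, if and only if $\rho\ge\rho_\star$.*

*(b) Consider inpainting with at least two missing and three observed pixels. If $\rho<\rho_\star$, then for some such prior and some $y$, the reconstructions oscillate forever from a nonempty open set of initializations.*

The dual variable is responsible for this failure. Inequality (9) below shows that $D$ is a strict contraction. Hence the noise-free iteration $z\mapsto D(\mathrm{Prox}_{\ell/\rho}(z))$, which omits the dual variable, converges for every $\rho$.

### 4.3 Measurements Drawn from the Model

The measurement constructed in Theorem 2 is atypical for its prior. In high dimension this can be avoided.

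**Theorem 3.** *Let $0<\rho<\tau_\star\beta$, and use the Gaussian noise of the AC-DC algorithm. Given $n,F,r,\varepsilon$, there is $h\in(0,\varepsilon)$ such that, for every horizon $k_{\max}$ and all sufficiently large $R$, there exist:*

- *a dimension $d$ and an inpainting operator $A$, equal to $\sqrt\beta$ times a coordinate projection, whose missing coordinates include the first $n$;*
- *a prior satisfying Assumption 1, within total variation distance $\varepsilon$ of an isotropic Gaussian.*

*These have the following property, with $\Pi$ the projection onto the first $n$ coordinates. Draw $x$ from the prior and $y\sim\mathcal N(Ax,I)$. For each $\|v^{(0)}\|<r$, there is a randomized initialization with $\Pi w^{(0)}=Rv^{(0)}$ such that, with probability at least $1-\varepsilon$, inequality (5) holds for all $k\le k_{\max}$ before the first exit from the ball.*

The proof is in Appendix D. The prior is proportional to a Gaussian outside a few spherical shells that carry almost no mass. Despite AC and DC, the scores at the queries are determined by those shells.

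## 5 Related Works

Sreehari et al. (2016) proved convergence of ADMM-PnP for convex proximal denoisers. Ryu et al. (2019) allowed contractive residuals when the loss is strongly convex, and Chan et al. (2017) used increasing penalties. Shrestha and Fu (2026) extended the last two analyses to AC-DC. Sommerhoff and Moeller (2026) treated a mean renoise–denoise operator, again with a strongly convex loss. Kumar and Gregorová (2026) examined ADMM with flow denoisers empirically. Hurault (2026) analyzed annealed primal methods with conservative denoisers. The guarantees in these works are sufficient conditions.

The closest negative result is that of Hertrich, Neumayer and Steidl (2021). They showed that $\frac12$-averaged denoisers give convergent ADMM, while a larger averagedness constant permits divergence. Huang, Ryu and Yin (2020) proved that the composition rule behind (3) is tight for general operators. Our results determine the penalty at which convergence returns. They also attain the obstruction with the exact scores of one log-concave density, and show that arbitrary dynamics then appear.

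Several ideas used here have precedents. Our weighted norm follows the quadratic-constraint method of Lessard, Recht and Packard (2016). Nair, Gavaskar and Chaudhury (2021) used weighted norms for linear PnP denoisers. The loss of gradient structure under composition appears in Charles and Rush (2022) and, for Fokker–Planck flows, in Lavenant and Santambrogio (2022). Our extra coordinate adapts the usual device for making a time-dependent system autonomous. Theorem 2 is in the spirit of the universality theorems of Smale (1976) and Tao (2017).

## 6 Examples

The following values are evaluations of (3). Since $\tau_\star$ is nondecreasing in $M$, its limit as $M\to\infty$ gives a penalty that is safe for every $M$.

**Tweedie Denoising.** Without DC, $\theta<1/2$ and $\tau_\star=0$. With one DC step, $\tau_\star\to\eta/(4\sigma^2)$ as $M\to\infty$. Thus an arbitrarily short correction removes the unconditional guarantee for sufficiently sharp priors.

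**ODE Denoising.** Without DC, $\theta/(1-\theta)=\sum_ja_j/(2-a_j)$. This sum tends to $\frac14\log(1+M\sigma^2)$ as the grid is refined, so

$$
\tau_\star\to\max\Big\{0,\ \frac12-\frac{2}{\log(1+M\sigma^2)}\Big\}.
$$

The limit is positive exactly when $M\sigma^2>e^4-1$.

**The Published Parameters.** The terminal values of Shrestha and Fu are $\sigma=0.1$, $\sigma_s^2=0.1$, $\eta=5\times10^{-5}$ and $J=10$. As $M\to\infty$, they give $\tau_\star\approx0.012$ with Tweedie denoising. With ten equally spaced ODE steps, they give $\tau_\star\approx0.27$.

## 7 Conclusion

For log-concave priors, ADMM with AC-DC has an explicit critical penalty. At or above it, the iteration is a contraction. Below it, exact scores and a strongly log-concave posterior do not prevent the missing pixels from following an arbitrary vector field.

**Limitations.** Theorem 1 covers least-squares losses and requires log-concavity, which Shrestha and Fu do not assume. The priors and initializations in Theorems 2 and 3 are constructed, so the results do not say how often trained models oscillate. We do not claim that the threshold is sharp for injective $A$.

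## A Preliminaries

### A.1 Notation

For a sequence $g=(g_0,\dots,g_{N-1})$ of scalars or vectors, put $e_0=0$ and $e_{j+1}=(1-\alpha_j)e_j+\eta_jg_j$. Write

$$
e_j=(Kg)_j=\sum_{i<j}K_{ji}g_i,\qquad e_N=\omega(g)=\sum_i\omega_ig_i .
$$

All the coefficients $K_{ji}$ with $i<j$, and all the $\omega_i$, are positive. Without noise, (2) says that $w_j=w-(Kg)_j$ and $w-D(w)=\omega(g)$, where $g_j=\nabla V_{t_j}(w_j)$.

For curvatures $0<L_j<M_j$, define the *linear response* by

$$
\lambda_0=1,\qquad\lambda_{j+1}=\alpha_j+(1-\alpha_j-\eta_jL_j)\lambda_j. \tag{6}
$$

Since $a_j\le1$, we have $0<\lambda_j<1$ for $j\ge1$. If $g_j=L_jw_j$ along an eigenvector of $\Gamma$ with eigenvalue $\gamma$, then (1) is affine in that direction, with slope

$$
\lambda_N\gamma+(1-\lambda_N)(1-\gamma)\in(0,1). \tag{7}
$$

### A.2 Supporting Lemmas

**Lemma 1.** *Every sequence $g$ satisfies*

$$
\mathcal E(g):=\sum_j\omega_j\Big(\langle g_j,(Kg)_j\rangle+\frac{\|g_j\|^2}{M_j}\Big)\ge\frac{\|\omega(g)\|^2}{2\theta}.
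$$

*There are scalars $p_j>0$ with $\omega(p)=1$ such that equality holds exactly when $g_j=p_j\,\omega(g)$ for all $j$. If $N\ge2$, then $\psi:=\sum_{j\ge1}\omega_jp_jK_{j0}>0$ and $p_0/M_0<1/(2\theta)$.*

*Proof.* Set $\mathcal E_0=0$ and $\mathcal E_{j+1}=(1-\alpha_j)\mathcal E_j+\eta_j(\langle g_j,e_j\rangle+\|g_j\|^2/M_j)$, so that $\mathcal E_N=\mathcal E(g)$. We show by induction that $\mathcal E_j\ge\|e_j\|^2/(2\theta_j)$. For $j=1$ this is an identity, because $\theta_1=\eta_0M_0/2$.

For $j\ge1$, put $f=\eta_jg_j/(1-\alpha_j)$, $b'=\theta_j/(1-\theta_j)$ and $b''=a_j/(2-a_j)$. The induction hypothesis and Cauchy–Schwarz give

$$
\frac{2\mathcal E_{j+1}}{1-\alpha_j}\ge\|e_j+f\|^2+\frac{\|e_j\|^2}{b'}+\frac{\|f\|^2}{b''}\ge\Big(1+\frac1{b_j}\Big)\|e_j+f\|^2.
$$

As $e_{j+1}=(1-\alpha_j)(e_j+f)$, this is the claim for $j+1$. The second inequality is an equality exactly when $f=(b''/b')e_j$. So equality throughout means that each $g_j$ is a specified positive multiple of $g_0$. This defines $p$.

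On scalar sequences, $\mathcal E(g)-\omega(g)^2/(2\theta)$ is minimized at $p$. Differentiating in $g_0$ gives $2\omega_0p_0/M_0+\psi=\omega_0/\theta$. For $N\ge2$, the sum $\psi$ is nonempty and has positive terms, and the last assertion follows. ∎

**Lemma 2.** *Let $V\in\mathcal V(m,M)$ on $\mathbb R^d$ and $0<t\le\sigma^2$. Then $\frac{m}{1+mt}I\preceq\nabla^2V_t\preceq\frac M{1+Mt}I$. Moreover, for all $w,g\in\mathbb R^d$,*

$$
\|\nabla V_t(w)-g\|\le\|\nabla V(w-tg)-g\|+M\sigma\sqrt d. \tag{8}
$$

*Proof.* Let $X$ have density proportional to $e^{-U}$, where $U(x)=V(x)+\|x-w\|^2/(2t)$. Differentiation and integration by parts give

$$
\nabla V_t(w)=\frac{w-\mathbb EX}{t}=\mathbb E\nabla V(X),\qquad\nabla^2V_t(w)=\frac It-\frac{\operatorname{Cov}X}{t^2}.
$$

The Cramér–Rao and Brascamp–Lieb (1976) inequalities state that $(\mathbb E\nabla^2U)^{-1}\preceq\operatorname{Cov}X\preceq\mathbb E(\nabla^2U)^{-1}$. They yield the Hessian bounds, which are standard.

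Let $x^*$ minimize $U$ and put $g^*=\nabla V(x^*)$. Integration by parts gives $d=\mathbb E\langle X-x^*,\nabla U(X)\rangle\ge\mathbb E\|X-x^*\|^2/t$. Hence $\|\nabla V_t(w)-g^*\|\le M\sqrt{dt}$. The map $g\mapsto g-\nabla V(w-tg)$ is $1$-strongly monotone and vanishes at $g^*$. Therefore $\|g-g^*\|\le\|g-\nabla V(w-tg)\|$, and (8) follows. ∎

## B Proof of Theorem 1

Put $\bar\theta=\max\{\theta,1/2\}$, so that $\tau_\star=1-1/(2\bar\theta)$. Run the noise-free denoiser on two inputs. In Steps 1 and 2, $w$ denotes the difference of the inputs. Likewise $w_j$, $g_j$ and $u=\omega(g)$ denote the differences of the queries, gradients and residuals.

**Step 1: a strict inequality for the denoiser.** We claim that

$$
2\langle w,u\rangle-\|u\|^2/\bar\theta\ge c\|w\|^2, \tag{9}
$$

with $c\in(0,1)$ depending only on $m$, $M$ and the denoiser's parameters.

By Lemma 2, $g_j=H_jw_j$ for a symmetric matrix $H_j$ with spectrum in $[m/(1+m\sigma^2),M_j]$. If $N=1$, then $\bar\theta=1/2$ and $u=\sigma^2H_0w$. The spectrum of $\sigma^2H_0$ lies in a fixed compact subset of $(0,1)$, so (9) holds.

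Let $N\ge2$. We have $\langle w_j,g_j\rangle\ge\|g_j\|^2/M_j$ and $w_j=w-(Kg)_j$. Summing with weights $\omega_j$ and using Lemma 1 gives

$$
\langle w,u\rangle\ge\mathcal E(g)\ge\|u\|^2/(2\theta).
$$

Suppose that both inequalities are equalities for some $w\ne0$. Then $p_0u=g_0=H_0w\ne0$ and $\langle w,g_0\rangle=\|g_0\|^2/M_0$. Thus $\langle w,u\rangle=p_0\|u\|^2/M_0<\|u\|^2/(2\theta)$, a contradiction.

This argument applies to all symmetric matrices with the stated spectral bounds. Compressing them to the span of $w,g_0,\dots,g_{N-1}$ preserves these bounds and all the vectors involved. We may therefore assume $d\le N+1$. Compactness of the set of unit vectors $w$ and admissible matrices now proves (9).

**Step 2: a weighted norm.** Work in an eigenbasis of $\Gamma$. Give a coordinate with eigenvalue $\gamma$ the weight

$$
W=\min\{5,\ 1/|\xi|\}\in[1,5],\qquad \xi=1-2\gamma .
$$

We show that the scalar quadratic form

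$$
W\big(w^2-(\gamma w+\xi u)^2\big)-2wu+u^2/\bar\theta \tag{10}
$$

is nonnegative. Its diagonal coefficients $W(1-\gamma^2)$ and $1/\bar\theta-W\xi^2$ are nonnegative. Its determinant is

$$
W(1-\gamma^2)/\bar\theta-W^2\xi^2-2W\gamma\xi-1.
$$

- If $\gamma\le2/5$, then $W\xi=1$. Write $\gamma=\tau/(1+\tau)$, where $\tau=\rho/\beta_i\in[\tau_\star,2/3]$. The determinant is $(1+\gamma)\big(\frac1{(1-\tau)\bar\theta}-2\big)\ge0$.
- If $2/5<\gamma<3/5$, then $W=5$ and $|W\xi|\le1$. The determinant is at least $(1+\gamma)(5(1-\gamma)-2)\ge0$.
- If $\gamma\ge3/5$, then $W\xi=-1$. The determinant is $(1-\gamma)\big(\frac{1+\gamma}{(2\gamma-1)\bar\theta}-2\big)\ge0$.

Sum (10) over the coordinates and apply (9). It follows that $T$ contracts the norm $(\sum_iW_iw_i^2)^{1/2}$ by the factor $q=\sqrt{1-c/5}$. Hence it has a unique fixed point.

**Step 3: noise.** The map $(1-\alpha_j)I-\eta_j\nabla V_{t_j}$ is $(1-\alpha_j)$-Lipschitz. By induction in (2), the noise changes $D(w)$ by at most $(N+1)Z$. Since $\|I-2\Gamma\|\le1$, it changes $T(w)$ by no more. Summing the geometric series in the weighted norm gives (4). ∎

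## C Proof of Theorem 2

We first allow a different convex potential at each query. We then show that one prior can supply all of them.

### C.1 A Model with Separate Potentials

Let $\tau_i=\rho/\beta_i<\tau_\star$ for $i\le n$, and $\Gamma_o=\operatorname{diag}(\tau_i/(1+\tau_i))$. A *model iteration* on $\mathbb R^n\times\mathbb R^n$ is (1)–(2) with $\Gamma=\operatorname{diag}(I,\Gamma_o)$, $y=0$, and gradients $\nabla f_j$ in place of $\nabla V_{t_j}$. We write $v$ and $v^+$ for the first block of its input and output.

**Lemma 3.** *Given $F,r,\varepsilon$, there exist:*

- *smooth functions $f_j$ whose Hessian spectra lie in a compact subset of $(0,M_j)$;*
- *a compact set $\mathcal C$, and an open set $\mathcal O$ that projects onto $\{\|v\|<r\}$;*
- *numbers $h\in(0,\varepsilon)$ and $\varepsilon_1>0$.*

*They have the following property. Start a model iteration in $\mathcal O$, and allow an additive error of norm at most $\varepsilon_1$ in each update. Then all queries lie in $\mathcal C$, and $\|v^+-v-hF(v)\|\le\varepsilon h$. The output lies in $\mathcal O$ if $\|v^+\|<r$.*

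*Proof.* Since $\tau_\star>0$, we have $N\ge2$. Take $p$ and $\psi$ from Lemma 1. For scalar sequences, define

$$
B_i(g,g')=(1-\tau_i)\,\omega(g)\omega(g')-\sum_j\omega_jg_j(Kg')_j .
$$

Because $1-\tau_i>1/(2\theta)=\mathcal E(p)$, we can choose $0<L_j<M_j$ so that

$$
\mu_i:=B_i(p,p)-\sum_j\omega_jp_j^2/L_j>0\qquad(i\le n). \tag{11}
$$

For $s=(1/\psi,0,\dots,0)$, the definition of $\psi$ gives

$$
B_i(s,p)-B_i(p,s)=1. \tag{12}
$$

**Step 1: the potentials.** We may assume that $F$ has compact support. Put $G=\varepsilon_0F$ for a small $\varepsilon_0\in(0,1)$, and define

$$
P_j(v)=p_jv+s_jG(v),\qquad Q_j(v)=\operatorname{diag}(1-\tau_i)\,\omega(P(v))-(KP(v))_j .
$$

The second formula applies for $0\le j\le N$, with $(KP)_N=\omega(P)$. Expanding coordinatewise and using (12),

$$
\sum_j\omega_j(\partial Q_j)^\top P_j=G+\nabla\Psi, \tag{13}
$$

where

$$
\Psi=\sum_i\Big(\tfrac12B_i(p,p)v_i^2+B_i(p,s)v_iG_i+\tfrac12B_i(s,s)G_i^2\Big).
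$$

For $(v,o)\in\mathbb R^n\times\mathbb R^n$, set

$$
\Phi=\frac{\Psi-\sum_j\omega_j\|P_j\|^2/(2L_j)}{\sum_j\omega_j},\qquad
\tilde f_j(v,o)=\frac{L_j}2\Big\|o-Q_j(v)+\frac{P_j(v)}{L_j}\Big\|^2+\Phi(v).
$$

Differentiation and (13) give

$$
\nabla_o\tilde f_j=P_j+L_j(o-Q_j),\qquad\sum_j\omega_j(\nabla_v\tilde f_j)(v,Q_j(v))=-G(v). \tag{14}
$$

**Step 2: convexity.** At $\varepsilon_0=0$, we have $\Phi=\sum_i\mu_iv_i^2/(2\sum_j\omega_j)$. By (11), $\tilde f_j$ is then a positive definite quadratic form, which we call $\tilde f_j^0$.

Choose $r'$ larger than $1+\|Q_j(v)\|$ for all $j$, all $\|v\|\le r+1$ and all $\varepsilon_0\le1$. Multiply $\tilde f_j-\tilde f_j^0$ by a fixed smooth cutoff in $o$ that equals one on $\|o\|\le r'+1$. This preserves (14) on the region used below. The difference is now $O(\varepsilon_0)$ in $C^2(\mathbb R^{2n})$. Fix $\varepsilon_0$ so small that $\tilde f_j$ is strongly convex and $\sup\|\nabla_o^2\tilde f_j\|<M_j$.

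For small $\varphi>0$, define $f_j(v,\varphi o)=\varphi^2\tilde f_j(v,o)$. Its Hessian is

$$
\operatorname{diag}(\varphi I,I)\,\nabla^2\tilde f_j\,\operatorname{diag}(\varphi I,I).
$$

This is uniformly positive definite, with norm at most $\sup\|\nabla_o^2\tilde f_j\|+O(\varphi)<M_j$.

**Step 3: one iteration.** In the coordinates $(v,o)$, the vector $\nabla f_j$ has components $(\varphi^2\nabla_v\tilde f_j,\nabla_o\tilde f_j)$. Take $\varepsilon_1=\varphi^4$ and

$$
\mathcal O=\{\|v\|<r,\ \|o-Q_0(v)\|<\varphi\},\qquad\mathcal C=\{\|v\|\le r+1,\ \|o\|\le r'\}.
$$

The permitted errors are $O(\varphi^4)$ in $v$ and $O(\varphi^3)$ in $o$. All implied constants are independent of $\varphi$.

Start in $\mathcal O$ and write $\delta=o-Q_0(v)$. By construction,

$$
Q_{j+1}=\alpha_jQ_0+(1-\alpha_j)Q_j-\eta_jP_j .
$$

Induction on $j$, using (14) and the linear response (6), shows that the $j$th point of (2) is

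$$
v_j=v+O(\varphi^2),\qquad o_j=Q_j(v)+\lambda_j\delta+O(\varphi^2).
$$

So the queries lie in $\mathcal C$. The second identity in (14) now gives

$$
v^+=v+\varphi^2G(v)+O(\varphi^3).
$$

The residual in the second block is $\omega(P)+(1-\lambda_N)\delta+O(\varphi^2)$. Also $(I-\Gamma_o)Q_0=(I-2\Gamma_o)\,\omega(P)$. Substituting into (1), and using $Q_0(v^+)=Q_0(v)+O(\varphi^2)$, we obtain

$$
o^+-Q_0(v^+)=\big(\lambda_N\Gamma_o+(1-\lambda_N)(I-\Gamma_o)\big)\delta+O(\varphi^2).
$$

By (7), the matrix has norm less than one. Hence $\|o^+-Q_0(v^+)\|<\varphi$ for small $\varphi$. The lemma follows with $h=\varepsilon_0\varphi^2$ and $\varphi$ sufficiently small. ∎

### C.2 Combining the Potentials

**Lemma 4.** *Take $f_j$ and $\mathcal C$ from Lemma 3, a number $\kappa\in(0,M)$, and distinct reals $c_0,\dots,c_{N-1}$. For all sufficiently small $r_0>0$, there is $E\in C_c^\infty(\mathbb R^{2n}\times\mathbb R)$ such that $U(\xi,c)=\frac\kappa2\|\xi\|^2+E(\xi,c)$ has the following properties.*

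*(a) The spectra of $\nabla_\xi^2U$ lie in a compact subset of $(0,M)$.*

*(b) If $|c-c_j|<r_0$, then $\partial_cE(\cdot,c)=0$, and $\nabla_\xi U(\xi-t_j\nabla f_j(\xi),c)=\nabla f_j(\xi)$ for all $\xi\in\mathcal C$.*

*(c) If $|c-c_j|\ge2r_0$ for all $j$, then $E(\cdot,c)=0$.*

*Proof.* Since $t_jM_j<1$, the map $\xi\mapsto\xi-t_j\nabla f_j(\xi)$ is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism. Define $U_j$ by

$$
U_j(\xi-t_j\nabla f_j(\xi))=f_j(\xi)-\tfrac{t_j}2\|\nabla f_j(\xi)\|^2 .
$$

At this point, its gradient is $\nabla f_j(\xi)$ and its Hessian is $H(I-t_jH)^{-1}$, where $H=\nabla^2f_j(\xi)$. These Hessians have spectra in a compact subset of $(0,M)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Put

$$
E_j(\xi)=\chi\big(\Lambda^{-1}\log\|\xi\|\big)\big(U_j(\xi)-\tfrac\kappa2\|\xi\|^2\big).
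$$

The function $U_j$ grows at most quadratically, and its gradient at most linearly. Therefore

$$
\kappa I+\nabla^2E_j=\chi\nabla^2U_j+(1-\chi)\kappa I+O(1/\Lambda)
$$

uniformly in $\xi$. For large $\Lambda$, these spectra stay in a compact subset of $(0,M)$, and the cutoff equals one near the image of $\mathcal C$.

Finally, take smooth bumps $0\le\chi_j\le1$ that equal one within distance $r_0$ of $c_j$ and vanish beyond distance $2r_0$. For small $r_0$ their supports are disjoint. Then $E(\xi,c)=\sum_j\chi_j(c)E_j(\xi)$ has all three properties. ∎

An extra Gaussian coordinate will act as a clock that identifies the query. The next lemma shows that its readings are distinct.

**Lemma 5.** *Let $\lambda_j^\kappa$ be the linear response for the curvatures $\kappa/(1+\kappa t_j)$. For all but finitely many $\kappa\in(0,M)$, the numbers $c_j=\lambda_j^\kappa/(1+\kappa t_j)\in(0,1)$, $j<N$, are distinct.*

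*Proof.* The $c_j$ are rational functions of $\kappa$, so it suffices to show that no two are identical. For $j\le J$, $\lambda_j^\kappa$ is a polynomial of degree exactly $j$ in $\kappa/(1+\kappa\sigma^2)$. Thus $c_j$ has a pole of order $j+1$ at $\kappa=-\sigma^{-2}$. For $0\le i\le J'-2$,

$$
\frac{c_{J+i+1}}{c_{J+i}}=\frac{1+\kappa\sigma_i\sigma_{i+1}}{1+\kappa\sigma_{i+1}^2}.
$$

This ratio exceeds one for $\kappa>0$, and it is finite and nonzero at $-\sigma^{-2}$. So the $c_j$ with $j\ge J$ are mutually distinct, and each has a pole of order $J+1$ there. ∎

### C.3 Main Proof

In an eigenbasis of $A^\top A$, select the $n$ given kernel directions, the $n$ leading directions, and the direction of $\beta_{n+1}>0$. Give all other coordinates independent Gaussian priors of precision $\kappa$. They decouple and can be ignored.

Choose $\kappa$ and $c_j$ by Lemma 5, and $E$ by Lemma 4. On $\mathbb R^{2n}\times\mathbb R$, define

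$$
V(x,x')=\tfrac\kappa2\big(\|x\|^2+x'^2\big)+R^2E\Big(\frac xR,\frac{x'}{RS}\Big).
$$

Its Hessian is $\operatorname{diag}(\nabla_\xi^2U,\kappa)+O(1/S)$, uniformly in $R$. Fix $S$ large. Then $V\in\mathcal V(m,M)$ for some $m>0$ independent of $R$.

Write points as $(R\xi,RSz)$. Suppose that $\xi\in\mathcal C$ and $|z/(1+\kappa t_j)-c_j|<r_0$. By Lemma 4(b), the vector

$$
g=\Big(R\nabla f_j(\xi),\ \frac{\kappa RSz}{1+\kappa t_j}\Big)
$$

satisfies $\nabla V((R\xi,RSz)-t_jg)=g$. Hence (8) gives

$$
\|\nabla V_{t_j}(R\xi,RSz)-g\|\le M\sigma\sqrt{2n+1}. \tag{15}
$$

At such queries, $\xi$ follows the model updates and $z$ follows the linear updates of Lemma 5. In both, the errors are $O(\varepsilon'+1/R)$, including the noise.

Choose $y$ so that $A^\top y$ lies along the $z$-direction and $z=1$ is the fixed point of the linear iteration. Let

$$
\Omega=\{\xi\in\mathcal O,\ |z-1|<r_0/2\}.
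$$

Take $\varepsilon'$ small and $R_0$ large, and start in $\Omega$. We check by induction on $j$ that (15) applies at every query. If it applies before query $j$, then Lemma 3 puts the $\xi$-component of that query in $\mathcal C$. Its clock reading is $c_jz+O(\varepsilon'+1/R)$, which is within $r_0$ of $c_j$. So (15) applies at query $j$ too.

Lemma 3 now gives (5). By (7), the update of $z$ is a strict contraction towards $1$, up to an error $O(\varepsilon'+1/R)$. The next iterate therefore lies in $\Omega$ whenever $\|v^+\|<r$. Induction on $k$ completes the proof. ∎

### C.4 Proof of Corollary 1

Sufficiency in (a) is Theorem 1. For necessity, apply Theorem 2 with $n=1$ and $F(v)=(1-v^2)v$. For (b), take $n=2$ and $F(v)=(1-\|v\|^2)v+(-v_2,v_1)$. In both cases, let $r=2$. Since $h<\varepsilon$, inequality (5) gives

$$
\|v^+\|^2=\|v\|^2+2h\big((1-\|v\|^2)\|v\|^2+O(\varepsilon)\big).
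$$

For small $\varepsilon$, the set $\frac12\le\|v\|\le\frac32$ is therefore invariant. When $n=1$, each of its two components is invariant, so runs started in them have no common limit. When $n=2$, the polar angle advances by $h(1+O(\varepsilon))$ at every iteration, so the run does not converge. ∎

## D Proof of Theorem 3

Use Lemma 3 with $\beta_i=\beta$. We replace the clock coordinate by a block $x'\in\mathbb R^{d'}$, of which a fraction $\pi$ is observed. The clock reading will be $\|x'\|^2/d'$.

**Step 1: a Gaussian reference process.** Suppose first that the signal and the scores both come from $\mathcal N(0,\kappa^{-1}I)$. Each coordinate of the block follows an independent affine recursion with slope (7). Start it from its stationary law given $y$.

The $j$th query then has unconditional variance $(\lambda_j^\kappa)^2\Sigma+\nu_j$. Here $\nu_j$ is the contribution of the DC noise. The variance $\Sigma$ of the first query equals $\Sigma_{\rm obs}$ or $\Sigma_{\rm mis}$, according to whether the coordinate is observed or missing.

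Let $\kappa\to0$. On an observed coordinate, the slope tends to $\gamma$, the signal enters with coefficient $1-\gamma$, and all noise variances stay bounded. Hence $\kappa\Sigma_{\rm obs}\to1$.

On a missing coordinate, $\Sigma_{\rm mis}=(\sigma^2+\nu_N)/(1-(\lambda^\kappa_N)^2)$, and $\lambda_N^\kappa=1-\kappa\sum_j\omega_j+O(\kappa^2)$. With $\alpha=\eta/\sigma_s^2$, this gives

$$
\kappa\Sigma_{\rm mis}\to\frac{\sigma^2+2\eta\sum_{i<J}(1-\alpha)^{2i}}{2\sum_{i<J'}\sigma_i(\sigma_i-\sigma_{i+1})+2\eta\sum_{i<J}(1-\alpha)^i}<1,
$$

because $2\sigma_i(\sigma_i-\sigma_{i+1})>\sigma_i^2-\sigma_{i+1}^2$.

Fix a small $\kappa$ allowed by Lemma 5 for which $\Sigma_{\rm obs}\ne\Sigma_{\rm mis}$. Put $\bar\Sigma=\pi\Sigma_{\rm obs}+(1-\pi)\Sigma_{\rm mis}$ and

$$
\hat c_j=\frac{(\lambda_j^\kappa)^2\bar\Sigma+\nu_j}{(1+\kappa t_j)^2}+\frac{t_j}{1+\kappa t_j}.
$$

These are affine functions of $\pi$ with distinct nonzero slopes, by Lemma 5. Choose a rational $\pi\in(0,1)$ for which they differ from each other and from $1/\kappa$.

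**Step 2: the prior.** Apply Lemma 4 to the readings $\hat c_j$. Take $r_0$ so small that $E(\cdot,c)$ vanishes for $c$ near $1/\kappa$. Set

$$
V(x,x')=\tfrac\kappa2\big(\|x\|^2+\|x'\|^2\big)+R^2E\Big(\frac xR,\frac{\|x'\|^2}{d'}\Big).
$$

Fix $R$, and let $d'\to\infty$ through values for which $\pi d'$ is an integer. On the support of the last term, $\|x'\|=O(\sqrt{d'})$. Its $x'$-gradient, and its Hessian blocks involving $x'$, are therefore uniformly $O(d'^{-1/2})$. So $V$ satisfies Assumption 1 for large $d'$.

The last term is bounded independently of $d'$, and it vanishes on a set whose Gaussian probability tends to one. Hence the total variation distance from the prior to $\mathcal N(0,\kappa^{-1}I)$ tends to zero. At a cost of $o(1)$ in probability, we may take the signal to be Gaussian.

**Step 3: the scores.** The two expressions for $\nabla V_t$ in the proof of Lemma 2 imply that, uniformly,

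$$
\nabla_{w'}V_t(w,w')=\frac{\kappa w'}{1+\kappa t}+O(d'^{-1/2}).
$$

Initialize the block as in Step 1, and use the same noise as the reference process. Up to the fixed horizon, the two processes stay within $o(1)$ of each other. By the law of large numbers, at each of these finitely many queries,

$$
\|w_j'\|^2/d'\to(\lambda_j^\kappa)^2\bar\Sigma+\nu_j\quad\text{in probability}.
$$

Let $(X,X')$ follow the denoising posterior at such a query. Under the Gaussian prior, $X'$ has mean $w_j'/(1+\kappa t_j)$ and covariance $t_jI/(1+\kappa t_j)$. Thus $\|X'\|^2/d'$ concentrates at $\hat c_j$. The actual posterior has density at most $\exp(2R^2\|E\|_\infty)$ relative to the Gaussian one. The same concentration therefore holds for it, uniformly in the first $2n$ coordinates of the query.

Write those coordinates as $R\xi$, with $\xi\in\mathcal C$. Given $X'$, the conditional mean of $\nabla_xV(X,X')$ is the smoothed gradient, at variance $t_j$, of the $2n$-dimensional potential $R^2U(\cdot/R,c)$ with $c=\|X'\|^2/d'$. By (8) and Lemma 4(b), it is within $M\sigma\sqrt{2n}$ of $R\nabla f_j(\xi)$ when $|c-\hat c_j|<r_0$. For all other $c$, inequality (8) bounds the difference by $O(R)$.

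Now average over $X'$. With probability tending to one, every query up to the horizon that has $\xi\in\mathcal C$ satisfies

$$
\|\nabla_wV_{t_j}(R\xi,w_j')-R\nabla f_j(\xi)\|\le M\sigma\sqrt{2n}+1. \tag{16}
$$

**Step 4: conclusion.** In the first $2n$ coordinates, the injected noise and the data term $\Gamma A^\top y/\rho$ are Gaussian vectors whose laws do not depend on $R$ or $d'$. For all sufficiently large $R$, with probability at least $1-\varepsilon/2$, these vectors and the error in (16) contribute at most $\varepsilon_1R$ to each update up to the horizon.

Fix such an $R$, and then take $d'$ so large that the total variation distance and the remaining failure probabilities total at most $\varepsilon/2$. Initialize $\xi$ at a point of $\mathcal O$ whose first block is $v^{(0)}$. Lemma 3 then applies query by query, as in Appendix C.3, and gives (5). ∎
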